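# Time-Varying Bayesian Optimization with log log Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

A Time-Varying Bayesian Optimization (TVBO) algorithm slows down as its dataset grows, so it must decide how many observations to keep, and which ones. We answer both questions on finite domains, optimizing over all acquisition and removal policies whose only memory is the dataset. We prove that $n$ observations selected online from a stream of length $w$ can carry the evidence of $w^{\kappa+o(1)}$ observations, and no more, where $\kappa=1-3^{-n}$. For a Matérn temporal kernel of smoothness $\nu\le1$ and $N$ iterations per lengthscale, the optimal average regret is then $N^{-2\nu\kappa/(2\nu+\kappa)+o(1)}$. For every $\nu$ and a temporal lengthscale $l_T\to\infty$, a dataset of $(1+o(1))\log_3\ln l_T$ observations is necessary and sufficient to match, up to logarithmic factors, an algorithm with unlimited memory and free inference. The previously recommended dataset size is polynomial in $l_T$, and we show that it loses a polynomial factor in regret.

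## 1 Introduction

Bayesian optimization tracks a moving optimum by conditioning a Gaussian Process (GP) on past observations. Conditioning takes time, during which the objective keeps changing. Bardou and Thiran (2025a) model this cost by a *response time* $R(n)$ that increases with the dataset size $n$, and ask how many observations to retain and which to discard. They recommend a size that optimizes an upper regret bound for GP-UCB with a First-In, First-Out (FIFO) policy, and observe that FIFO may fail to keep the most informative data.

An upper bound for one policy cannot settle either question. A removal policy may look at the observed values, and the observations that it keeps then carry information about those that it discarded. We determine how much. This paper contributes by:

- deriving the optimal regret exponent for each dataset size, exactly for $\nu\le1$ and to within one observation for $\nu>1$ (Section 3.2);
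- showing that the dataset size needed for near-optimal regret is doubly logarithmic in $l_T$, for every response time that grows at most exponentially (Section 3.3);
- showing that GP-UCB attains near-optimal regret with a dataset of this order under a suitable removal policy, whereas FIFO needs an exponentially larger dataset under any acquisition function (Sections 3.4 and 4).

## 2 Background

### 2.1 Time-Varying Bayesian Optimization

At iteration $i$ and time $t_i$, an algorithm queries $x_i\in\mathcal S$ and receives $y_i=f(x_i,t_i)+\epsilon_i$, where the $\epsilon_i\sim\mathcal N(0,\sigma_0^2)$ are independent. We write $f_i(x)=f(x,t_i)$. The instantaneous and cumulative regrets are $r_i=\max_x f_i(x)-f_i(x_i)$ and $R_T=\sum_{i\le T}r_i$.

A dataset $\mathcal D$ is a set of observations $(x_j,t_j,y_j)$. It defines a GP posterior mean $\mu_{\mathcal D}$ and standard deviation $\sigma_{\mathcal D}$. GP-UCB (Srinivas et al., 2010) queries a maximizer of $\mu_{\mathcal D}(x,t_i)+\beta_i^{1/2}\sigma_{\mathcal D}(x,t_i)$.

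### 2.2 State of the Art

**Regret under drift.** Persistent drift forces linear cumulative regret (Bogunovic et al., 2016; Bardou and Thiran, 2025b). Algorithms are therefore compared through the dependence of their average regret on the drift rate, as in Slivkins and Upfal (2008) for Brownian arms and Mandl and Kekkonen (2026) for GP-UCB. These analyses do not optimize over policies under a limit on the dataset size.

**Dataset management.** W-DBO (Bardou et al., 2024) removes the observations that affect the posterior least in Wasserstein distance. BOLT (Bardou and Thiran, 2025a) combines this rule with the size
$$n^*\in\arg\max_n\sum_{i=1}^n k_T^2\big(iR(n)/l_T\big),\tag{1}$$
where $k_T$ is the temporal kernel with unit lengthscale. We know of no earlier TVBO lower bound that quantifies the cost of a limited dataset under arbitrary removal policies.

**Learning with little memory.** The closest model is that of Immorlica et al. (2024), whose algorithms store only raw samples. They show that value-dependent selection can estimate a mean with logarithmically many samples. Their nearly matching lower bound requires the stored samples to be recent, which we do not.

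For machines with finitely many states, Braverman et al. (2021) show that $w^{-1/3}$ is the threshold bias of a coin detectable from $w$ tosses with logarithmically many states. Our case $n=1$ has the same exponent, and Lemmas A.2 and C.1(a) are versions of their two bounds. Their lower bound does not cover datasets, which have about $w^n$ configurations even when only the timestamps are counted. Storing statistics in timing information also appears in Lyu and Huang (2026), who use adaptive batch boundaries.

## 3 Main Results

### 3.1 Core Assumptions and Problem Setting

**Assumption 3.1 (Surrogate Model).** The domain is $\mathcal S=\{1,\dots,K\}$ with $K\ge2$, and $\sigma_0>0$. The objective is a centered GP with covariance $k_S(x,x')\,k_T((t-t')/l_T)$, where $k_S$ is a positive definite correlation matrix and $k_T$ is the Matérn correlation function of smoothness $\nu>0$.

The case $\nu=1/2$ is the Markov model of Bogunovic et al. (2016).

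**Definition 3.2 (Algorithm of Size $n$).** Let $U_1,U_2,\dots$ be independent random seeds and $\mathcal D_0=\emptyset$. At time $t_i=iR(n)$, an algorithm of size $n$ chooses $x_i$ as a function of $(i,\mathcal D_{i-1},U_i)$. As a function of these and of $y_i$, it then chooses
$$\mathcal D_i\subseteq\mathcal D_{i-1}\cup\{(x_i,t_i,y_i)\},\qquad|\mathcal D_i|\le n.$$

Both rules are arbitrary measurable maps and may depend on the parameters of the problem. The definition covers any acquisition function combined with FIFO, periodic resets or Wasserstein removal under a size cap. Each iteration is charged $R(n)$, as in Bardou and Thiran (2025a) once the dataset is full.

Let $N=l_T/R(n)$ be the number of iterations per lengthscale, and let
$$\rho_n(N)=\inf\ \limsup_{T\to\infty}\ \mathbb E[R_T]/T,$$
where the infimum is over algorithms of size $n$. We define $\rho_\infty(N)$ in the same way for algorithms that use the whole history. Constants $c,C>0$ depend only on $K,k_S,\nu,\sigma_0$, and may change from line to line. In statements about $l_T$ they may also depend on $R$.

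Both restrictions of this setting are needed for the dataset size to matter. On $[0,1]^d$, the digits of one query can store the whole history, so that $\rho_1=\rho_\infty$ (Proposition D.1). Unrestricted real-valued memory outside the dataset has the same effect. In contrast, $o(\log N)$ extra bits of memory change our lower bound by at most one observation (Remark A.4).

### 3.2 Regret Analysis with $n$ Observations

We first measure how much evidence a dataset can hold. For a deterministic objective $g=(g_i(x))$, let $\mathbb P_g$ be the law of the run.

**Definition 3.3 (Sensitivity).** The sensitivity $\Gamma(w)$ of an algorithm is the smallest number such that
$$|\mathbb P_g(x_t=x)-\mathbb P_{g'}(x_t=x)|\le\Gamma(w)\,\|g-g'\|_\infty/\sigma_0$$
for all $x$, all iterations $t>w$, and all $g,g'$ that agree before iteration $t-w$.

Pinsker's inequality gives $\Gamma(w)\le\sqrt w$ for every algorithm, so $\Gamma(w)^2$ acts as an effective sample size. Let
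$$\kappa_n=1-3^{-n},\qquad\kappa_\infty=1.$$

**Theorem 3.4.** Every algorithm of size $n$ satisfies, for all $w\ge1$,
$$\Gamma(w)\le\big(C(n+\ln w)\big)^{n+2}\,w^{\kappa_n/2}.$$

The proof is in Appendix A. Its main idea is that $n$ timestamps cannot cover all time scales, so two consecutive ones are separated by an unusually large gap. On the scale of that gap the algorithm has few available configurations, and it loses information. The scale may vary with time and with the data, and the proof accounts for this.

To state the regret bounds, let $\bar\nu=\min(\nu,1)$ and
$$a_n=\frac{2\bar\nu\kappa_n}{2\bar\nu+\kappa_n},\qquad
b_n=\begin{cases}a_n&\text{if }\nu\le1,\\[1mm] \dfrac{2\kappa_n}{1+2\kappa_n}&\text{if }\nu>1.\end{cases}$$
Then $a_n\le b_n<a_{n+1}$. Both sequences approach $a_\infty=b_\infty=2\bar\nu/(2\bar\nu+1)$, at a distance $\Theta(3^{-n})$.

**Theorem 3.5.** For all $N\ge C$ and all $n\ge1$,
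$$(n+\ln N)^{-Cn}\,N^{-b_n}\ \le\ \rho_n(N)\ \le\ (\ln N)^C\,e^{Cn+C\sqrt{3^{-n}\ln N}}\,N^{-a_n}.\tag{2}$$
Moreover, $\rho_\infty(N)\ge cN^{-a_\infty}$.

The lower bounds are proven in Appendix B and the upper bound in Appendix C.

**Interpretation.** For $\nu\le1$ and every fixed $n$, Theorem 3.5 gives the exact exponent:
$$\rho_n(N)=N^{-a_n+o(1)}.$$
In particular, the exponent of Theorem 3.4 cannot be improved. Each additional observation removes about two thirds of the remaining distance to the unconstrained exponent. For $\nu>1$, the inequality $b_n<a_{n+1}$ determines the size needed for any target exponent below $a_\infty$ to within one observation.

### 3.3 How Many Observations to Retain

The benchmark is $\rho_\infty(l_T/R(0))$, the optimal regret when memory is unlimited and inference takes no time. Below, $\widetilde\Theta$ hides powers of $\ln l_T$.

**Corollary 3.6.** Let $R$ be nondecreasing, with $R(0)>0$ and $R(n)\le e^{O(n)}$. As $l_T\to\infty$:

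1. The benchmark is $\widetilde\Theta(l_T^{-a_\infty})$.
2. For $n=\lceil\log_3\ln l_T\rceil$, we have $\rho_n(l_T/R(n))=\widetilde\Theta(l_T^{-a_\infty})$.
3. For fixed $\eta\in(0,1)$ and $n\le(1-\eta)\log_3\ln l_T$, we have $\rho_n(l_T/R(n))\ge l_T^{-a_\infty}e^{c(\ln l_T)^\eta}$.

The response time therefore costs at most a polylogarithmic factor, and it does not affect the required dataset size to first order. The size (1) behaves differently.

**Corollary 3.7.** Let $R(n)=\Theta(n^q)$ with $q>0$. Then $n^*=\Theta(l_T^{1/(1+q)})$, and every algorithm with response time $R(n^*)$ has average regret $\Omega(l_T^{-a_\infty/(1+q)})$. If $q>1/3$, this is polynomially larger than the optimal regret with a single observation.

### 3.4 Which Observations to Discard

A doubly logarithmic dataset is only sufficient if old observations can outlive newer ones.

**Corollary 3.8.** Suppose that the dataset only ever contains observations from the last $n$ iterations. For $N\ge C$ and any acquisition function, the average regret is at least $c\,(2K+1)^{-n}N^{-b_1}/\ln N$.

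FIFO thus needs $n=\Omega(\log N)$ to reach the exponent $a_\infty$. The acquisition function, on the other hand, does not have to change.

**Theorem 3.9.** Let $N\ge C$ and $n\ge1$. Run GP-UCB with a schedule satisfying $\liminf_i\beta_i\ge Cn^2\ln^2N$, for instance the usual $\beta_i=\Theta(\log i)$. There is a removal policy that keeps at most $Cn$ observations and whose average regret satisfies the upper bound in (2).

Theorem 3.9 is proven in Appendix C.4 and the corollaries in Appendix D. Table 1 illustrates the results.

**Table 1.** Average regret for $\nu=1/2$ and $R(n)=\Theta(n^2)$.

| Policy | Dataset size | Average regret |
|---|---|---|
| Any policy using (1) | $\Theta(l_T^{1/3})$ | $\Omega(l_T^{-1/6})$ |
| FIFO, any acquisition function | $o(\log l_T)$ | at least $l_T^{-2/5-o(1)}$ |
| Optimal | 1 | $l_T^{-2/5+o(1)}$ |
| Optimal | 2 | $l_T^{-8/17+o(1)}$ |
| Optimal | 3 | $l_T^{-26/53+o(1)}$ |
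| Optimal | $\lceil\log_3\ln l_T\rceil$ | $\widetilde\Theta(l_T^{-1/2})$ |
| Optimal, with free inference | unlimited | $\widetilde\Theta(l_T^{-1/2})$ |

## 4 TALLY: Counting with Timestamps

The upper bound is attained by an algorithm that we call TALLY. It works in epochs, short enough that $f$ moves by less than a resolution $\delta$. In each epoch it runs successive elimination (Even-Dar et al., 2006).

> **Algorithm 1 (one epoch of TALLY).**
>
> 1. Make all points active.
> 2. For $\gamma=1,\tfrac12,\dots,\delta$, and for each ordered pair $(x,x')$ of distinct active points, test $f(x)-f(x')\ge3\gamma$ against $f(x)-f(x')\le\gamma$. Deactivate $x'$ if the test accepts the first alternative.
> 3. Query active points until the epoch ends, then empty the dataset.

The difficulty is to run the tests with $n$ observations. A test is a hierarchy of counters, each summing the outputs of the level below. A counter is stored as the timestamp of one retained observation, modulo the range of the counter. To update it, TALLY waits for a time with the required residue and swaps in the observation made at that time.

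If the level below produces an output every $T$ iterations, a wait of order $T$ is affordable. The counter can then have range $T$, which is enough to sum about $T^2$ outputs. One observation thus extends the averaging time from $T$ to $T^3$. This is the origin of the base 3.

## 5 Conclusion

We determined the dataset size that TVBO requires on finite domains when the dataset is the only memory. The answer is $(1+o(1))\log_3\ln l_T$, and it follows from an exact exponent for the evidence that $n$ selected observations can hold. The lower bounds apply to every policy, including value-dependent ones.

The matching policies establish what is achievable. They rely on exact timestamps and have large constants, and we do not propose them for deployment. It remains open how close Wasserstein removal comes to these limits, and where the exponent lies in $[a_n,b_n]$ when $\nu>1$.

## A Sensitivity of a Dataset

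This appendix proves Theorem 3.4. Renumber the iterations in Definition 3.3 so that $t=w+1$. Fix a deterministic objective and let $\varphi=\mathbf 1\{x_{w+1}=x\}$.

*Freeze* the history up to iteration 0, all seeds $U_i$ and all magnitudes $|\epsilon_i|$. The remaining randomness consists of the independent uniform signs $s_i$ of $\epsilon_1,\dots,\epsilon_w$, and $\mathcal D_i$ is a function of $(i,\mathcal D_{i-1},s_i)$. An observation made at iteration $i\ge1$ is determined by $i$ and by one of $2K$ *labels* $(x_i,s_i)$.

A *node* is a pair $(i,\mathcal D)$ where $1\le i\le w$ and $\mathcal D$ is a possible value of $\mathcal D_{i-1}$. A node is *branching* if the two signs lead to different datasets. We call an iteration branching when its node is.

The martingale $\varphi_i=\mathbb E[\varphi\mid s_1,\dots,s_i]$ is a function of $(i,\mathcal D_i)$. Hence
$$\varphi_i-\varphi_{i-1}=s_i\,d(i,\mathcal D_{i-1}),$$
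where $|d|\le1/2$ and $d=0$ at nonbranching nodes. Let
$$V=\mathbb E\sum_{i=1}^w|d(i,\mathcal D_{i-1})|.$$

**Lemma A.1.** If $V\le\bar V$ for all choices of $t$, $x$, the objective and the frozen variables, then $\Gamma(w)\le\sqrt{2\ln(2w)}\,\bar V$.

*Proof.* Let $|h|\le1$ vanish before iteration 1, and let $p(\theta)=\mathbb P_{g+\theta h}(x_{w+1}=x)$. Differentiating the Gaussian likelihood gives
$$p'(\theta)=\sigma_0^{-2}\,\mathbb E_{g+\theta h}\Big[\varphi\sum_{i=1}^wh_i(x_i)\epsilon_i\Big].$$
Given the frozen variables, the $i$-th term has expectation $|\epsilon_i|\,\mathbb E[h_i(x_i)\,d(i,\mathcal D_{i-1})]$. Therefore $|p'(\theta)|\le\sigma_0^{-2}\bar V\,\mathbb E\max_i|\epsilon_i|\le\sqrt{2\ln(2w)}\,\bar V/\sigma_0$. Integrating in $\theta$ concludes. ∎

The variables stay frozen in the rest of this appendix. The next proof adapts the "spread" potential of Paterson et al. (2009).

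**Lemma A.2.** Fix $i_0<i_1$ and condition on $\mathcal D_{i_0}$. Let $\varsigma^2$ be the conditional variance of $\varphi_{i_1}$, and let $\pi(z)$ be the conditional probability of visiting a node $z$. For any set $\mathcal V$ of nodes with indices in $(i_0,i_1]$,
$$\sum_{z\in\mathcal V}\pi(z)|d(z)|\le2\varsigma\,|\mathcal V|^{1/3}.$$

*Proof.* Martingale increments are orthogonal, so $\sum_{\mathcal V}\pi d^2\le\varsigma^2$.

Run two independent copies from $\mathcal D_{i_0}$. The process $|\varphi_i-\varphi_i'|$ is a submartingale. When both copies are at a node $z$, which has probability $\pi(z)^2$, it equals 0 and its next value has mean $|d(z)|$. Hence
$$\sum_{\mathcal V}\pi^2|d|\le\mathbb E|\varphi_{i_1}-\varphi'_{i_1}|\le\sqrt2\,\varsigma.$$
Hölder's inequality applied to $\pi|d|=(\pi d^2)^{1/3}(\pi^2|d|)^{1/3}\cdot1$ gives the claim. ∎

Set $\Lambda=w^{3^{-(n-1)}}$.

**Lemma A.3.** Let $\tau_1,\dots,\tau_r$ be positive integers with $r\le n$ and $\tau_r=w$. Then $\tau_k\ge\Lambda(\tau_1\cdots\tau_{k-1})^2$ for some $k\le r$.

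*Proof.* Let $A_k=\Lambda(\tau_1\cdots\tau_{k-1})^2$, so that $A_1=\Lambda$. If $\tau_k<A_k$ for all $k$, then $A_{k+1}=A_k\tau_k^2\le A_k^3$. This gives $w=\tau_r<A_r\le\Lambda^{3^{r-1}}\le w$, a contradiction. ∎

*Proof of Theorem 3.4.* Call an iteration an *admission* if its new observation is retained. The *anchor* of iteration $i$ is the last admission $j\in[1,i-1]$, or $j=0$ if there is none.

**Step 1: few branching iterations follow an anchor.** Let $\ell=\lceil3n+7\ln w\rceil$. Call $i$ *regular* if fewer than $\ell$ branching iterations lie strictly between its anchor and $i$.

Without admissions the dataset can only shrink, so it changes at most $n$ times. Each branching iteration changes it with conditional probability at least $1/2$. By Markov's inequality applied to $2^{-\text{(number of changes)}}$, the probability that the $k$-th to $(k+\ell-1)$-th branching iterations exist and make at most $n$ changes is at most
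$$2^n(3/4)^\ell\le w^{-2}.$$
By a union bound over $k\le w$, all iterations are regular with probability at least $1-1/w$. Irregular iterations thus contribute at most $1/2$ to $V$.

**Step 2: the scale of an iteration.** Suppose that $i$ has anchor $j\ge1$. Let $j=j_1>\dots>j_r\ge1$ be the positive indices of the observations in $\mathcal D_j$. Put $\tau_k=j_k-j_{k+1}$ for $k<r$, and $\tau_r=w$.

Take the first $k$ given by Lemma A.3. The *scale* of $i$ is the power of two $B\in(\tau_k/2,\tau_k]$. If $j=0$, it is the power of two in $(w/2,w]$. In both cases, $\Lambda/2\le B\le w$.

**Step 3: counting nodes of one scale.** Fix $B$ and cut $[1,w]$ into consecutive blocks of length $B$, the last one possibly shorter. Fix a block $(i_0,i_1]$ and a value of $\mathcal D_{i_0}$. Let $\mathcal V$ be the set of branching nodes in this block that occur, in some run with this value of $\mathcal D_{i_0}$, at a regular iteration of scale $B$. The *root* of such an occurrence is $(j,\mathcal D_j)$ if its anchor satisfies $j>i_0$, and $(i_0,\mathcal D_{i_0})$ otherwise.

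We first count the roots with $j>i_0$. Since $\tau_k\ge B$, the observations of $\mathcal D_j$ made in the block have indices $j_1,\dots,j_{k'}$ for some $k'\le k$. The other observations form a subset of $\mathcal D_{i_0}$. Moreover,
$$\tau_1\cdots\tau_{k'-1}\le(\tau_k/\Lambda)^{1/2}\le(2B/\Lambda)^{1/2}=:Y.$$
The number of tuples in $[1,w]^{k'-1}$ with product at most $Y$ is at most $\sum Y/(\tau_1\cdots\tau_{k'-1})\le Y(1+\ln w)^n$. A root is determined by $k'$, $j_1$, these gaps, the labels and the subset of $\mathcal D_{i_0}$. The total number of roots is therefore at most
$$1+n\,B\,Y(1+\ln w)^n(2K)^n2^n.$$

Given its root, a node of $\mathcal V$ is determined by the sequence of signs at the branching iterations in between. This sequence has length less than $\ell$, and at most $n$ of its entries change the dataset. The other entries are forced, because at most one sign leaves the dataset unchanged at a branching node. So there are at most $\ell(2\ell+1)^n$ sequences per root. Altogether,
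$$|\mathcal V|\le(C\ell)^{3n}B^{3/2}\Lambda^{-1/2}.$$

**Step 4: summing.** By Lemma A.2, the regular iterations of scale $B$ in one block contribute at most $2(C\ell)^nB^{1/2}\Lambda^{-1/6}\,\mathbb E[\varsigma]$ to $V$. The quantities $\mathbb E[\varsigma^2]$ sum over the blocks to $\operatorname{Var}\varphi\le1$, and there are at most $2w/B$ blocks. By Cauchy–Schwarz, scale $B$ contributes at most
$$3(C\ell)^n\,w^{1/2}\Lambda^{-1/6}=3(C\ell)^n\,w^{\kappa_n/2}.$$
There are at most $1+\log_2w$ scales, and Lemma A.1 concludes. ∎

**Remark A.4 (Working Memory).** Suppose that the algorithm also has a memory with $Q$ states. Always keep the newest observation, and tag it with the memory state and with a bit saying whether it was really retained. The proof then applies with $n+1$ in place of $n$, and the tag multiplies the number of roots by $2Q$. Theorem 3.4 thus holds for size $n+1$ with an extra factor $(2Q)^{1/3}$.

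## B Lower Regret Bounds

**Proposition B.1.** Let $N\ge C$, $n\in\{1,2,\dots,\infty\}$ and $L\ge1$. Any algorithm with $\Gamma(w)\le Lw^{\kappa_n/2}$ for all $w\le N$ satisfies
$$\liminf_{T\to\infty}\mathbb E[R_T]/T\ge cL^{-2}N^{-b_n}.$$

Together with Theorem 3.4, this gives the lower bound in (2). Taking $n=\infty$ and $L=1$ gives the bound on $\rho_\infty$.

Write $F(x,s)=f(x,l_Ts)$, so that iteration $i$ occurs at $s=i/N$. We use three standard facts (see van der Vaart and van Zanten, 2008).

1. The reproducing kernel Hilbert space of $F$ is the Sobolev space $H^{\nu+1/2}(\mathbb R)^K$, with an equivalent norm $\|\cdot\|$.
2. For $\nu>1$, the paths are $C^1$. On a compact interval, every $C^1$-ball around a smooth function has positive probability.
3. (Cameron–Martin.) For $h$ in this space there is $\xi\sim\mathcal N(0,\|h\|^2)$, jointly Gaussian with $F$, such that $\mathbb E Z(F)=\mathbb E[Z(F+h)e^{-\xi-\|h\|^2/2}]$ for all measurable $Z\ge0$.

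By the third fact, if $Z(F)+Z(F+h)\ge z$ on an event $A$, then for every $u\ge0$,
$$\mathbb EZ(F)\ge\tfrac z2\,e^{-u-\|h\|^2/2}\,\mathbb P(A\cap\{\xi\le u\}).\tag{3}$$

*Proof of Proposition B.1.* Write $\kappa=\kappa_n$, and set
$$w=\lceil N^{b_n/\kappa}\rceil\le N,\qquad\delta=\frac{\min(1,\sigma_0/4)}{\min(\sqrt w,\,Lw^{\kappa/2})}.$$
Then $\delta\,\Gamma(w)/\sigma_0\le1/4$ and $cN^{-1/2}\le\delta\le w^{-\kappa/2}$. Since $\delta^2\ge cL^{-2}N^{-b_n}$, it suffices to show that the average regret is at least $c\delta^2$.

**Case $\nu\le1$.** Fix an iteration $t>w$. Let $\psi:\mathbb R\to[0,1]$ be smooth and supported in $[-1,1]$, with $\psi(0)=1$. Put
$$h(x,s)=\delta\,\mathbf 1\{x=2\}\,\psi\big((Ns-t)/w\big).$$
Scaling the Sobolev norm gives $\|h\|\le C\delta(N/w)^\nu\le C$, because $w^{\nu+\kappa/2}\ge N^\nu$.

Let $A$ be the event that $f_t\in[-2,2]^K$, that point 1 maximizes $f_t$, and that $f_t(1)-f_t(2)\in[\delta/3,2\delta/3]$. As $k_S$ is nondegenerate, $\mathbb P(A)\ge c\delta$. Given any value of $f_t$ in $[-2,2]^K$, the variable $\xi$ is Gaussian with bounded mean and variance. Hence $\mathbb P(A\cap\{\xi\le C\})\ge c\delta$.

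On $A$, querying point 2 at iteration $t$ costs at least $\delta/3$ under $F$. Querying any other point costs at least $\delta/3$ under $F+h$. The two probabilities of querying point 2 differ by at most $1/4$. So $Z(F)=\mathbb E_F[r_t]$ satisfies $Z(F)+Z(F+h)\ge\delta/4$, and (3) gives $\mathbb E[r_t]\ge c\delta^2$.

**Case $\nu>1$.** Fix an integer $k\ge1$, and let $Z(F)$ be the expected regret, given $F$, over the iterations with $i/N\in(k,k+1]$. Let $\psi:\mathbb R\to[0,1]$ be smooth and compactly supported, equal to 0 on $(-\infty,0]$ and to 1 on $[1/4,1]$. Put $h(x,s)=\delta\,\mathbf 1\{x=2\}\psi(s-k)$, so that $\|h\|\le C$.

Let $G=F(1,\cdot)-F(2,\cdot)$. Let $A$ be the event that, on $[k,k+1]$,

- $F(x,\cdot)\le F(1,\cdot)$ for all $x\ge3$;
- $-2\le G'\le-1$, and $G$ has a zero $s_0\in[k+\frac12,k+\frac34]$.

The second fact and stationarity give $\mathbb P(A)\ge c$. Hence $\mathbb P(A\cap\{\xi\le C\})\ge c$.

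Fix $F\in A$, and suppose that $Z(F)\le\sigma_0^2w/(4\delta^2N)$. At least $\delta N/16$ iterations $t$ satisfy $s_0-t/N\in[\delta/8,\delta/4]$. For such a $t$, let $g$ equal $F+h$ before iteration $t-w$, and $F$ from then on.

Under $F$, each query of point 2 at an iteration in $(kN,t-w)$ costs at least $w/N$. The expected number of these queries is thus at most $NZ(F)/w$, and
$$\mathrm{KL}(\mathbb P_F\,\|\,\mathbb P_g)\le\frac{\delta^2}{2\sigma_0^2}\cdot\frac{NZ(F)}w\le\frac18.$$
By Pinsker's inequality, the probability of $\{x_t=2\}$ changes by at most $1/4$ from $F$ to $g$. By the definition of $\Gamma$, it changes by at most $1/4$ from $g$ to $F+h$.

Since $G(t/N)\in[\delta/8,\delta/2]$, querying point 2 costs at least $\delta/8$ under $F$, and any other query costs at least $\delta/2$ under $F+h$. The two expected regrets at $t$ therefore sum to at least $\delta/16$. Summing over $t$, and including the case where our supposition fails, we get on $A$
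$$Z(F)+Z(F+h)\ge\min\Big(\frac{\sigma_0^2w}{4\delta^2N},\frac{\delta^2N}{256}\Big)\ge c\,\delta^2N.$$
The last step uses $w\delta^{-4}\ge w^{1+2\kappa}\ge N^2$. Applying (3) and summing over $k$ concludes. ∎

## C Upper Regret Bounds

We build TALLY on an abstract machine, and then run this machine on a dataset. Write $\kappa=\kappa_n$.

### C.1 Machines with Markers

A *machine* runs in rounds $m=1,2,\dots$. It holds one of $Q$ states, its last reading, and $n-1$ *markers*, each of which is unset or points to a past round. In round $m$ it draws a new state from a distribution that depends on $m$ and on what it holds. The new state and $m$ determine which markers move to round $m$, and which point, the *target*, is read with noise.

An algorithm of size $n$ simulates each round in a *frame* of $P=Q+n-1$ iterations. The role of a stored observation is given by its offset within its frame.

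- One observation has an offset $z\le Q$. Its offset is the state and its value is the reading.
- An observation with offset $Q+k$ represents marker $k$, which points to the frame of that observation.

Until the state observation is replaced, the algorithm can recompute the law $\pi$ of the next state at every iteration. At offset $z\le Q$, if it has not yet committed in this frame, it commits with probability $\pi(z)/\sum_{z'\ge z}\pi(z')$. To commit, it queries the target of $z$ and replaces the state observation with the new one. At offset $Q+k$, it replaces marker $k$ if the new state says so. All other new observations are discarded.

Every iteration without a commitment queries the point of the current state observation, or an arbitrary point if there is none. If $x$ is the target in $c_x$ rounds of an epoch, then
$$\text{the number of queries of $x$ in the epoch is at most }2P(1+c_x).\tag{4}$$

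### C.2 Tests

A *procedure* is a subroutine that starts at a scheduled round, lasts a fixed number of rounds, and leaves an output $\pm1$ in the state. Schedules need no memory because $m$ is known. Means of outputs are always conditional on $f$ and on the past before the call.

**Lemma C.1.** Let $v\ge1$. A procedure of duration $T$ can be turned into either of the following:

(a) a procedure of duration at most $Cv^3T$, with at most $Cv$ more states;

(b) a procedure of duration at most $Cv^2(T+v)$, with at most $C$ more states and one more marker.

In both cases, if every call of the original procedure has mean at least $\theta\ge0$, the new one has mean at least $\min(v\theta,1/2)$. The symmetric statement holds for negative means.

*Proof.* Let $D=\lceil16v\rceil$. Start from $X=0$ and add the outputs of successive calls. Stop when $|X|=D$, or at a deadline by which at least $D^2$ calls have been made. Then output $\pm1$ with mean $X/D$.

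Let $\tau$ be the number of calls. Write the final value as $X=A+Z$, where $A\ge\theta\tau\ge0$ is the sum of the means of the calls. The martingale part satisfies $\mathbb EZ=0$ and $\mathbb EZ^2\le\mathbb E\tau$.

If $\mathbb E\tau\ge D^2/16$, then $\mathbb EX/D\ge v\theta$. Otherwise $\mathbb P(\tau\ge D^2)\le1/16$, so $\mathbb E|X|\ge15D/16$, while $\mathbb E|Z|\le D/4$. In that case,
$$\mathbb EX=\mathbb EA\ge\mathbb E|X|-\mathbb E|Z|\ge D/2.$$

It remains to store $X$.

For (a), schedule $D^2$ sweeps. A sweep has one slot of $T+1$ rounds for each integer $z$ with $|z|<D$. The procedure is called in slot $z$ exactly when $X=z$. During a call, the round number reveals $X$, so the state only needs to hold $X$ between calls. The numbers of states therefore add. Every sweep makes at least one call until $|X|=D$.

For (b), store $X$ as the position of the new marker modulo $2D+1$, and spend $2D+1$ rounds setting it to 0. Schedule $D^2$ calls, each followed by $2D+1$ rounds. In these rounds, the state holds the output until the round number has the residue of the updated $X$. The marker then moves and the output is cleared. ∎

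Let $M=\ln N$ and $J=\lceil(3^{1-n}\ln N)^{1/2}\rceil$. Fix $\delta\in[N^{-1/3},1]$, and number the iterations of an epoch from 1. Let $\mathcal E$ be the event that, for all $x$ and all $i$ in the epoch,
$$|f_i(x)|\le M/8\quad\text{and}\quad|f_i(x)-f_1(x)|\le\delta/4.$$

**Lemma C.2.** For $\gamma\in[\delta,1]$ and $x\ne x'$, there is a procedure that targets only $x$ and $x'$, lasts at most $C^{J+n}M^4\gamma^{-2/\kappa}$ rounds, and uses $n-1$ markers and at most $C^{J+n}M$ states. On $\mathcal E$, with conditional probability at least $1-N^{-2}$, it outputs $+1$ if $f_1(x)-f_1(x')\ge3\gamma$, and $-1$ if $f_1(x)-f_1(x')\le\gamma$.

*Proof.* The basic procedure takes two rounds. It draws a uniform sign $s$, and reads $y$ at $x$ if $s=1$ and at $x'$ otherwise. It then outputs $\pm1$ with mean $2(sy-\gamma)/M$, clipped to $[-1,1]$.

On $\mathcal E$, clipping requires a noise larger than $M/4$ in absolute value, and it changes the mean by at most $N^{-2}\le\gamma/(4M)$. The mean is therefore within $3\gamma/(4M)$ of $(f_1(x)-f_1(x')-2\gamma)/M$. It is at least $\gamma/(4M)$ in the first case, and at most $-\gamma/(4M)$ in the second.

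Let $u=(2M/\gamma)^{2/(3^n-1)}$. Since $2M/\gamma\le N$, we have $\ln u\le J^2$. Apply Lemma C.1(a) $J$ times with $v=u^{1/J}\le e^J$. The duration becomes at most $C^Ju^3$, with at most $CJe^J$ states.

Next, for $k=1,\dots,n-1$, apply Lemma C.1(b) with $v=u^{3^k}$. By induction, the duration after step $k$ is at most $C^{J+k}u^{3^{k+1}}$. The product of all the factors $v$ is
$$u^{1+3+\dots+3^{n-1}}=2M/\gamma.$$
The mean now has the correct sign and magnitude at least $1/2$, and the duration is at most $C^{J+n}(2M/\gamma)^{2/\kappa}$.

Finally, take the majority of $\lceil16M\rceil$ calls, keeping their sum in the state. By the Azuma–Hoeffding inequality, it errs with probability at most $N^{-2}$. The stated duration follows from $2/\kappa\le3$. ∎

### C.3 Proof of the Upper Bound in Theorem 3.5

Run Algorithm 1 with these tests, keeping the active set in the state. Each test has a reserved slot, which is spent on an active point if the test is skipped. Let
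$$\Xi=\exp\big(C_0(n+J+\ln\ln N)\big).$$
For $C_0$ large enough, $P\le\Xi$, and the phases down to precision $\gamma$ last at most $\Xi\gamma^{-2/\kappa}$ rounds in total. We show that the average regret is at most $C\Xi^2MN^{-a_n}$, which implies the upper bound in (2).

**Parameters.** If $\Xi^3>N$, the claim is trivial, since $a_n\le2/3$ and $\mathbb E r_i\le C$. Otherwise, let $\delta\le1$ be the smallest power of two with $\delta^2\ge(\Xi^3/N)^{a_n}$. Then $\delta\ge N^{-1/3}$ and $\delta^2\le4\Xi^2N^{-a_n}$.

An epoch has $w=P\lceil\Xi\delta^{-2/\kappa}\rceil$ iterations. Since $2/a_n=2/\kappa+1/\bar\nu$,
$$w/N\le2\delta^{1/\bar\nu}/\Xi.$$
The Matérn kernel is decreasing and satisfies $1-k_T(s)\le Cs^{2\bar\nu}\ln(e/s)$ on $(0,1]$. For $C_0$ large enough, it follows that
$$\omega:=\max_{x,\ i,j\le w}\mathbb E\big(f_i(x)-f_j(x)\big)^2\le\delta^2/(nM^4).\tag{5}$$

**Failures.** Gaussian tail bounds give $\mathbb P(\mathcal E^c)\le N^{-2}$, and an epoch has at most $CM$ tests. With probability at least $1-N^{-3/2}$, the event $\mathcal E$ holds and no test errs. By Cauchy–Schwarz, the complement contributes at most $CN^{-3/4}\le C\delta^2$ per iteration.

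**Regret without failures.** Let $\Delta_x=\max f_1-f_1(x)$. The maximizer of $f_1$ is never deactivated.

A point with $\Delta_x\ge3\delta$ is deactivated by the end of the first phase with $3\gamma\le\Delta_x$. In that phase, $\gamma\ge\min(1,\Delta_x/6)$. By (4), the point is queried at most $4P\Xi\gamma^{-2/\kappa}\le4w(\delta/\gamma)^2$ times, at a cost of at most $2\Delta_x$ each. It thus contributes at most $Cw\delta^2(\Delta_x+1/\Delta_x)$.

Points with $\Delta_x<3\delta$ cost at most $4\delta$ per query. They cost nothing unless two values of $f_1$ are within $3\delta$ of each other.

Writing $W=|f_1(x)-f_1(x')|$, the average regret in the epoch is therefore at most
$$C\sum_{x\ne x'}\Big(\delta\,\mathbf 1\{W<3\delta\}+\delta^2(W+1/W)\,\mathbf 1\{W\ge3\delta\}\Big).$$
Each $W$ has a bounded density and a finite mean, so the expectation is at most $C\delta^2M\le C\Xi^2MN^{-a_n}$. By stationarity, this holds in every epoch. ∎

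### C.4 Proof of Theorem 3.9

We run the same machine and let the removal policy steer GP-UCB through the posterior variance. Work on the event $\mathcal E'$ that $\mathcal E$ holds and $|\epsilon_i|\le M$ throughout the epoch. Its complement has probability at most $2N^{-2}$. The dataset will contain at most $Cn$ observations, all from the current epoch.

**Comparing acquisition values.** Let $n_x$ be the number of stored observations at $x$, and let $\lambda=\sigma_0^2\max_x(k_S^{-1})_{xx}$. Then
$$\frac{\sigma_0^2}{n_x+\lambda}\le\sigma^2_{\mathcal D}(x,t_i)\le\frac{\sigma_0^2}{n_x}+\omega.$$

The upper bound follows by predicting $f_i(x)$ with the average of the observations at $x$. For the lower bound, reveal the paths at all other points. This leaves a process at $x$ with temporal correlation $k_T$ and variance $1/(k_S^{-1})_{xx}$. Reveal also the part of this process that is independent of its value at $t_i$. Each observation at $x$ then adds at most $\sigma_0^{-2}$ to the precision of that value.

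By Cauchy–Schwarz in the posterior formula, $|\mu_{\mathcal D}|\le\|\mathbf y\|_2/\sigma_0\le C\sqrt nM$, where $\mathbf y$ is the vector of stored values.

Let $p\le Cn$, and suppose that $n_{x'}\le p$ and $n_x\ge8(p+\lambda)$. By (5), for $N$ large,
$$\sigma_{\mathcal D}(x',t_i)-\sigma_{\mathcal D}(x,t_i)\ge\frac{\sigma_0}{2\sqrt{p+\lambda}}\ge\frac c{\sqrt n}.$$
Once $\beta_i\ge Cn^2M^2$, GP-UCB therefore does not query $x$. This condition holds in all but finitely many epochs.

**The removal policy.** Let $m_1=\lceil8(n+1+\lambda)\rceil$ and $m_2=\lceil8(m_1+n+1+\lambda)\rceil$. A frame now has $P=Q+n+Km_2$ iterations, in three stages.

1. The first $Q+n-1$ iterations update the state and the markers as in Section C.1. This uses only timestamps and the stored reading, so the queried points do not matter.
2. In each of the next $Km_2$ iterations, the new observation is stored as *ballast*, up to $m_2$ per point. Then, if every point other than the target has at least $m_1$ ballast observations, all ballast at the target is removed.
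3. The observation from the last iteration replaces the stored reading.

Offsets again identify the roles. There are at most $n+1$ observations other than ballast, so the size is at most $Km_2+n+1\le Cn$.

**Correctness.** Some point always has fewer than $m_1$ ballast observations. By the comparison with $p=m_1+n+1$, GP-UCB never queries a point with $m_2$ of them. Each iteration of stage 2 thus adds ballast, and the removal condition is met before the stage ends. From then until the next stage 2, the comparison with $p=n+1$ shows that GP-UCB queries the target. On $\mathcal E'$, the run therefore coincides with that of the machine reading its target at the last iteration of each frame.

Apart from stage 1 of the first frame, each query of a point other than the current target adds ballast there. This happens at most $m_2\le P$ times before that point is next targeted. Hence (4) holds. The bound $P\le\Xi$ still holds for large $C_0$, and the analysis of Section C.3 applies with $\mathcal E'$ in place of $\mathcal E$. ∎

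## D Consequences for the Dataset Size

*Proof of Corollary 3.6.* For $n\le\lceil\log_3\ln l_T\rceil$, both $R(n)$ and $e^{Cn}$ are at most polylogarithmic in $l_T$. In particular, $\ln N\sim\ln l_T$.

For $n=\lceil\log_3\ln l_T\rceil$, we have $3^{-n}\ln N=O(1)$, so $N^{-a_n}\le CN^{-a_\infty}$. The upper bound in (2) gives $\rho_n(N)=\widetilde O(l_T^{-a_\infty})$, both for $N=l_T/R(n)$ and for $N=l_T/R(0)$. Together with $\rho_n(N)\ge\rho_\infty(N)\ge cN^{-a_\infty}$, this proves items 1 and 2.

For item 3, the lower bound in (2) gives
$$\rho_n(N)\ge N^{-a_\infty}\exp\big(c\,3^{-n}\ln N-Cn\ln(n+\ln N)\big).$$
The first term in the exponent is $\Omega((\ln l_T)^\eta)$ and the second is $O((\ln\ln l_T)^2)$. ∎

*Proof of Corollary 3.7.* Let $L=l_T^{1/(1+q)}$. For $n=\lfloor cL\rfloor$ with $c$ small, $nR(n)\le l_T$, so the sum in (1) is at least $k_T^2(1)\,n$.

At $n^*$, the sum is at most $n^*$. It is also at most $N\int_0^\infty k_T^2$, where $N=l_T/R(n^*)$. Hence $n^*\ge cL$ and $N\ge cL$. Since $N(n^*)^q=\Theta(L^{1+q})$, both are $\Theta(L)$. Theorem 3.5 then gives a regret of at least $cL^{-a_\infty}$.

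Finally,
$$\frac{1+q}{a_\infty}-\frac1{a_1}=q\Big(1+\frac1{2\bar\nu}\Big)-\frac12\ge\frac{3q-1}2,$$
so $a_\infty/(1+q)<a_1$ when $q>1/3$. ∎

*Proof of Corollary 3.8.* In the frozen run of Appendix A, each of the last $n$ observations is either absent or has one of at most $2K$ labels. There are thus at most $w(2K+1)^n$ nodes. Lemmas A.1 and A.2 give
$$\Gamma(w)\le C\sqrt{\ln(2w)}\,(2K+1)^{n/3}w^{1/3}.$$
Since $\kappa_1/2=1/3$, Proposition B.1 with index 1 concludes. ∎

**Proposition D.1.** If instead $\mathcal S=[0,1]^d$, and $f$ is a GP that is stationary in time and has continuous paths, then $\rho_1(N)=\rho_\infty(N)$.

*Proof.* Take any algorithm and any $\eta>0$. Choose $T$ such that $\mathbb E[R_T]/T$ exceeds its long-run average regret by at most $\eta$. We simulate its first $T$ iterations repeatedly, which preserves this average by stationarity.

Partition $\mathcal S$ into cubes of side $\zeta$. For each cube, fix a Borel injection from the space of histories, including seeds and the current intended query, into its interior. Replace each intended query by the code of the simulated history in its cube, and keep only the newest observation. This observation determines the whole simulated history, so the simulation has size 1.

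Let $e_\zeta$ be the largest oscillation of $f_1,\dots,f_T$ on a cube. Given $f$, the Kullback–Leibler divergence between the original and simulated histories is at most $Te_\zeta^2/(2\sigma_0^2)$. Moving a query within its cube costs at most $e_\zeta$. As $\zeta\to0$, we have $e_\zeta\to0$ almost surely, and $\max_{i\le T}\|f_i\|_\infty$ is integrable. By dominated convergence, the expected regret of the simulation tends to that of the original algorithm. Letting $\eta\to0$ concludes. ∎
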